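# A sharp Hölder exponent for global convergence of the modified scaling BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sugasawa and Yabe proved global convergence of a modified scaling BFGS method for nonconvex functions with a bounded level set and a Lipschitz gradient. The method uses the weak Wolfe conditions, and its scaling factor depends on a weight $t\in[0,1]$. We determine how far the Lipschitz assumption can be relaxed. For each $t>0$, a $\nu$-Hölder gradient guarantees convergence in all dimensions if and only if $\nu\ge1/2$. For every $\nu<1/2$ we construct a function and admissible step sizes for which the iterates converge to a nonstationary point. The dimension of such an example must tend to infinity as $\nu\to1/2$. We also show that the shift in the secant condition can be removed for convex functions with a bounded level set and a Lipschitz gradient.

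*AMS Mathematics Subject Classification.* 65K05, 90C30, 90C53.

*Key words and phrases.* Nonconvex optimization, BFGS method, scaling factor, global convergence, Hölder continuity, counterexample.

## §1. Introduction

We consider the problem

$$\min f(x),\qquad x\in R^n,\tag{1.1}$$

for a continuously differentiable function $f$ with gradient $g$. A quasi-Newton method moves from $x_k$ along $d_k=-B_k^{-1}g_k$, where $g_k=g(x_k)$. It then revises the matrix $B_k$ using $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Powell [12] proved that the BFGS method with the Wolfe conditions converges for smooth convex functions with bounded level sets. It can fail without convexity; see Dai [4], Mascarenhas [10] and Diao [5]. Li and Fukushima [7] restored convergence by replacing $y_k$ with the shifted vector $\hat y_k=y_k+\phi_ks_k$. Cheng and Li [3] multiplied $y_k$ by a spectral scaling factor. Sugasawa and Yabe [14] combined these devices, and one of their choices is

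$$\phi_k=\delta_k\|g_k\|,\qquad 0<\underline\delta\le\delta_k\le\bar\delta,\tag{1.2}$$

$$\gamma_k=(1-t)\frac{\hat y_k^Ts_k}{\|\hat y_k\|^2}+t\,\frac{\|s_k\|^2}{\hat y_k^Ts_k},\qquad t\in[0,1].\tag{1.3}$$

The two quotients in (1.3) are the step sizes of Barzilai and Borwein [1]. Theorem 4.1 of [14] gives $\liminf\|g_k\|=0$ when the level set is bounded and $g$ is Lipschitz continuous on it. The theorem treats all $t$ alike. The experiments in [14] show little dependence on $t$, and the final comparisons use $t=1$.

It is natural to ask whether continuity of $g$ is enough, as it is for Mannel's globalized limited memory method [9]. For $t=0$ a short argument shows that it is (Proposition 3.4). For $t\in(0,1]$, with a bounded level set and the weak Wolfe conditions, we prove the following.

1. For every $\nu<1/2$, the method can converge to a nonstationary point of a function with a $\nu$-Hölder gradient, starting from $B_0=I$. A dimension $O(\log(1/(1-2\nu)))$ suffices as $\nu\to1/2$, and three variables suffice for $\nu<1/5$ (Theorem 4.1).
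2. For each $n$ there is $\nu_n<1/2$ such that the method converges whenever $g$ is $\nu$-Hölder with $\nu>\nu_n$ (Theorem 3.2). Thus $1/2$ is the exact threshold over all dimensions, although it is not the threshold in any single dimension.
3. If $f$ is convex with a Lipschitz gradient, the method converges even with $\phi_k=0$ (Corollary 3.3). The results without a shift in [3, 14] assume $t=0$ and uniform convexity.

The analyses in [3, 7, 14] rest on the bounds on individual secant pairs used by Byrd and Nocedal [2]. These bounds are unavailable under our assumptions. We combine Powell's trace and determinant argument [12] with an identity for inexact line searches (Lemma 2.1) and an induction over eigenvalues. Related recursions for exact line searches appear in Powell [11] and Dixon [6].

As in [4, 5, 8, 10], our examples prescribe the iterates first and interpolate afterwards. Mascarenhas [10] used Whitney's extension theorem for this purpose. In those papers the iterates do not converge, whereas ours do.

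Section 2 states the method and derives the identities. Section 3 proves the convergence results, and Section 4 constructs the examples.

## §2. Modified scaling BFGS method

Write $f_k=f(x_k)$. We study the following algorithm of [14], and we consider only infinite runs with $g_k\ne0$.

**[Algorithm of the msBFGS method]**

**Step 0.** Take $x_0$, a symmetric positive definite $B_0$ and $0<\sigma_1<\sigma_2<1$. Set $k=0$.

**Step 1.** Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ is any step size such that

$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k.\tag{2.1}$$

**Step 2.** With $\phi_k\ge0$ and $\gamma_k$ from (1.3), put

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\gamma_k\frac{\hat y_k\hat y_k^T}{\hat y_k^Ts_k}.$$

Increase $k$ by one and return to Step 1.

We use the notation

$$\ell_k=\|s_k\|,\quad u_k=s_k/\ell_k,\quad e_k=-g_k^Tu_k,\quad \hat e_k=e_k+\phi_k\ell_k,\quad \hat g_k=g_k-\phi_ks_k.$$

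Then $\hat y_k=g_{k+1}-\hat g_k$. Let $c_k$ be the cosine of the angle between $\hat y_k$ and $s_k$, and put

$$\omega_k=t+(1-t)c_k^2,\qquad \kappa_k=\frac{\hat y_k^Tu_k}{\hat e_k},\qquad a_k=\frac{\kappa_k^2}{\omega_k},\qquad b_k=\frac{\omega_k}{c_k^2}.$$

By (2.1), $\kappa_k\ge1-\sigma_2$. Hence

$$a_k\ge(1-\sigma_2)^2,\qquad b_k\ge1,\qquad a_kb_k=\|\hat y_k\|^2/\hat e_k^2.\tag{2.2}$$

With $H_k=B_k^{-1}$, define

$$T_k=\frac1{g_k^TH_kg_k},\qquad p_k=\frac{u_k}{e_k}=-T_kH_kg_k,$$

$$R_k=B_k-T_kg_kg_k^T,\qquad J_k=H_k-\frac{p_kp_k^T}{T_k}.$$

The matrices $R_k$ and $J_k$ are positive semidefinite, with kernels spanned by $u_k$ and $g_k$ respectively. The update becomes

$$B_{k+1}=R_k+z_kz_k^T,\qquad z_k=\sqrt{\omega_k}\,\frac{\hat y_k}{\hat y_k^Tu_k}.\tag{2.3}$$

The usual trace, determinant and inverse formulas read

$$\operatorname{Tr}B_{k+1}=\operatorname{Tr}B_k-T_k\|g_k\|^2+b_k,\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{\omega_k}{T_ke_k^2},\tag{2.4}$$

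$$H_{k+1}=V_kJ_kV_k^T+\frac{u_ku_k^T}{\omega_k},\qquad V_k=I-\frac{u_k\hat y_k^T}{\hat y_k^Tu_k}.\tag{2.5}$$

**Lemma 2.1.** *Let $Q_k=I-(\phi_k\ell_k/\hat e_k)u_ku_k^T$ and $\Delta_k=p_{k+1}-Q_kp_k$. Then $\|Q_k\|\le1$ and*

$$J_{k+1}+\Delta_k\Delta_k^T/T_{k+1}=Q_kJ_kQ_k+a_ku_ku_k^T.\tag{2.6}$$

*For $\lambda>0$, the matrix $K_k=J_k+p_kp_k^T/\lambda$ satisfies $K_k^{-1}=R_k+\lambda g_kg_k^T$ and*

$$K_{k+1}\preceq(1+T_{k+1}/\lambda)\,(Q_kK_kQ_k+a_ku_ku_k^T).\tag{2.7}$$

*Proof.* We drop the index $k$ and write $+$ for $k+1$. The eigenvalues of $Q$ lie in $(0,1]$. Put $\hat p=Qp=u/\hat e$ and $\hat J=QJQ$. Since $Q\hat g=g$, we have $\hat J\hat g=0$. Since $VQ=V$, we may replace $J$ by $\hat J$ in (2.5).

Let $P=I+\hat pg_+^T$. Then $PJ_+=J_+$ and $Pp_+=\Delta$, so $PH_+P^T$ is the left side of (2.6). On the other hand, $Pu=\kappa u$ and $PV=I+\hat p\hat g^T$. By (2.5), $PH_+P^T=\hat J+auu^T$. This proves (2.6).

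The product $(R+\lambda gg^T)(J+pp^T/\lambda)=RJ-gp^T$ does not depend on $\lambda$, and it equals $I$ for $\lambda=T$. Finally, (2.7) follows from (2.6) and

$$p_+p_+^T\preceq(1+T_+/\lambda)\hat p\hat p^T+(1+\lambda/T_+)\Delta\Delta^T.\qquad\square$$

## §3. Convergence analysis

The following assumption is in force throughout this section.

**Assumption A.** The function $f$ is continuously differentiable, and $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded.

It implies that $g_k$ and $\ell_k$ are bounded, and (2.1) gives

$$\sum_ke_k\ell_k<\infty.\tag{3.1}$$

We write $\mu_1(\cdot)\ge\dots\ge\mu_n(\cdot)$ for the eigenvalues of a symmetric matrix. We also put

$$m=100n,\qquad M=2^{m+5},\qquad \eta=\frac1{96M^n},\qquad \nu_n=\frac{1-\eta}2.$$

### 3.1. The main estimate

**Lemma 3.1.** *Let $t\in(0,1]$ and $\nu\in(\nu_n,1/2]$. If $\|\hat y_k\|=O(\hat e_k^{\,\nu})$ and $\sum e_k^4<\infty$, then $\liminf\|g_k\|=0$.*

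*Proof.* Suppose that $\inf\|g_k\|>0$. For a large integer $N$, put

$$A=\sum_{k<N}a_k,\qquad S=\sum_{k<N}(a_k+b_k)\ge N,\qquad Z=S^\eta.$$

Constants denoted by $C$ may depend on the run, but not on $N$, $k$ or $\lambda$. Every fixed positive power of $Z$ exceeds $C\log S$ when $N$ is large.

*Step 1: global bounds.* Summing the trace formulas in (2.4) and (2.6), we get

$$\sum_{k\le N}T_k\le CS,\qquad \sum_{k<N}\frac{\|\Delta_k\|^2}{T_{k+1}}\le CA,\tag{3.2}$$

and $\|B_k\|+\|J_k\|\le CS$ for $k\le N$. By the Cauchy–Schwarz inequality,

$$\sum_{k<N}\|\Delta_k\|\le C\sqrt{AS}.\tag{3.3}$$

Since $\|p_{k+1}\|\le\|p_k\|+\|\Delta_k\|$, we have $1/\hat e_k\le\|p_k\|\le CS$. As $1-2\nu<\eta$, (2.2) yields

$$a_kb_k\le C\hat e_k^{\,2\nu-2}\le Z/\hat e_k\le Z\|p_k\|\qquad(k<N).\tag{3.4}$$

Also $\|V_k\|^2\le4/c_k^2\le CS$, so $\|H_k\|\le CS^2$ by (2.5). Therefore

$$\det B_k/\det B_i\le CS^{3n}\qquad(i,k\le N).\tag{3.5}$$

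By (2.4), $\prod_{k<N}T_ke_k^2\ge t^N/(CS^n)$. If $S\le N^{4/3}$, this inequality and (3.2) show that the geometric mean of $e_0^2,\dots,e_{N-1}^2$ is at least $N^{-1/3}/C$. Then $\sum_{k<N}e_k^4\ge N^{1/3}/C$, which is false for large $N$. Hence

$$N\le S^{3/4}.\tag{3.6}$$

*Step 2: large values of $\|p_k\|$ are rare.* Let $\lambda\ge S^{1/8}$ and $m\le k<N$. We claim that

$$\max_{k-m\le i<k}T_i\le\lambda^{5/4}\quad\Longrightarrow\quad\min_{k-m\le i<k}\|p_i\|\le\lambda^{3/4}.\tag{3.7}$$

Otherwise each of these $m$ iterations multiplies the determinant by at least $t\lambda^{1/4}\ge tS^{1/32}$, contrary to (3.5).

For large $N$, an index with $\|p_k\|\ge\lambda$ satisfies $k\ge m$. By (3.2), the hypothesis of (3.7) fails for at most $CS/\lambda^{5/4}$ indices. If it holds and $\|p_k\|\ge\lambda$, then $\sum_{i=k-m}^{k-1}\|\Delta_i\|\ge\lambda/2$. Thus (3.3) gives

$$\#\{k<N:\|p_k\|\ge\lambda\}\le C\,\frac{S^{31/32}+\sqrt{AS}}{\lambda}\le\frac{CS}\lambda.\tag{3.8}$$

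We sum (3.8) over dyadic values of $\lambda$. Using (2.2), (3.4) and (3.6), we find

$$S\le CZ\sum_{k<N}\|p_k\|\le CZ\Big(S^{7/8}+\big(S^{31/32}+\sqrt{AS}\big)\log S\Big).$$

Consequently

$$A\ge S/Z^3.\tag{3.9}$$

*Step 3: choice of an eigenvalue and an iteration.* With the convention $\mu_0=\infty$, let

$$A_j=\sum_{k<N}\min\{a_k,\mu_j(J_{k+1})\}\qquad(0\le j\le n).$$

Then $A_0=A$, and $A_n=0$ because $J_{k+1}$ is singular. By (3.9) there is $j<n$ such that, with $Y=Z^{3M^j}$,

$$A_j\ge S/Y,\qquad A_{j+1}<S/Y^M.$$

Note that $Z\le Y$ and $Y^M\le S^{1/32}$.

By (3.6), the terms of $A_j$ smaller than $ZS^{1/8}$ add up to at most $S/(2Y)$. Dividing the other terms into dyadic classes, we find $\lambda\ge ZS^{1/8}$ such that at least $S/(\lambda Y^2)$ indices $k<N$ satisfy

$$a_k\ge\lambda,\qquad\mu_j(J_{k+1})\ge\lambda.\tag{3.10}$$

By (3.4), these indices have $\|p_k\|\ge S^{1/8}$, so $k\ge m$. We show that one of them also satisfies

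$$\|p_k\|\le\lambda Y^3,\qquad T_i\le\lambda Y^3,\qquad \mu_{j+1}(J_i)\le\lambda Y^{3-M}\qquad(k-m\le i\le k).\tag{3.11}$$

By (3.8) and (3.2), each of the first two conditions excludes at most $CS/(\lambda Y^3)$ indices.

For the third condition, (2.6) gives $\mu_{j+1}(J_{i+1})\le\mu_{j+1}(J_i)+a_i$. The total increase of this eigenvalue is therefore at most $A_{j+1}$, and its total decrease is at most $A_{j+1}+C$. Suppose that $k$ satisfies (3.10) and violates the third condition. Then either the $k$th term of $A_{j+1}$ is at least $\lambda Y^{3-M}/2$, or the eigenvalue decreases by at least that amount between iterations $k-m$ and $k+1$. This again excludes at most $CS/(\lambda Y^3)$ indices.

So some $k$ satisfies (3.10) and (3.11). We fix it, and we define $K_i$ with this $\lambda$.

*Step 4: $\mu_{j+1}(K_k)$ is large.* From (3.4), (3.10) and (3.11),

$$\hat e_k\le Y/\lambda,\qquad a_k\hat e_k\le Y,\qquad\|z_k\|^2=b_k\le Y^4.$$

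Let $U$ be spanned by orthonormal eigenvectors for the $j$ largest eigenvalues of $J_{k+1}$, with $U=\{0\}$ if $j=0$. Then $U\perp g_{k+1}$. Moreover $H_{k+1}\succeq\lambda\Pi$, where $\Pi$ is the orthogonal projector onto $U$. Thus $x^TB_{k+1}x\le\|x\|^2/\lambda$ for $x\in U$, and (2.3) gives

$$x^TR_kx\le\|x\|^2/\lambda,\qquad|z_k^Tx|\le\|x\|/\sqrt\lambda.$$

Since $g_k=g_{k+1}-\hat e_k\sqrt{a_k}\,z_k+\phi_ks_k$, we also have $|g_k^Tx|\le2Y\|x\|/\lambda$.

Let $v=x+\alpha u_k$ with $x\in U$. From $z_k^Tu_k\ge\sqrt t$ we obtain

$$\sqrt t\,|\alpha|\le Y^2\|v\|+(\|v\|+|\alpha|)/\sqrt\lambda.$$

Hence $|\alpha|+\|x\|\le CY^2\|v\|$. In particular, the vectors $v$ form a space of dimension $j+1$. On this space,

$$v^TK_k^{-1}v=x^TR_kx+\lambda(g_k^Tv)^2\le CY^6\|v\|^2/\lambda.$$

It follows that

$$\mu_{j+1}(K_k)\ge\lambda Y^{-7}.\tag{3.12}$$

*Step 5: $\mu_{j+1}(K_k)$ is small.* Put $r_i=\min\{1,\mu_{j+1}(K_i)/\lambda\}>0$. We have $Q_iK_iQ_i\succeq u_iu_i^T/(\lambda\hat e_i^2)$. By (3.4),

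$$a_i\le\frac Y{\hat e_i}\le Y\Big(\lambda\sqrt{r_i}+\frac1{\lambda\sqrt{r_i}\,\hat e_i^2}\Big).$$

For $k-m\le i<k$, (2.7) and (3.11) therefore give

$$K_{i+1}\preceq2Y^3\Big((1+Y/\sqrt{r_i})\,Q_iK_iQ_i+Y\lambda\sqrt{r_i}\,I\Big).$$

If $r_i<1$, then $r_{i+1}\le6Y^4\sqrt{r_i}$. In all cases, $r_{i+1}\le Y^5\sqrt{r_i}$.

Since $Y^3\le\lambda^{1/4}$, (3.7) provides $i\in[k-m,k-1]$ with $\|p_i\|\le\lambda^{3/4}$. For this $i$,

$$r_i\le Y^{3-M}+\lambda^{-1/2}\le Y^{4-M}.$$

Iterating at most $m$ times, we get $r_k\le Y^{10-(M-4)2^{-m}}\le Y^{-21}$. This contradicts (3.12). □

### 3.2. Global convergence

**Theorem 3.2.** *Let $t\in(0,1]$ and let $\phi_k$ be given by (1.2). If $g$ is $\nu$-Hölder continuous on $\Omega$ for some $\nu>\nu_n$, then $\liminf\|g_k\|=0$. In particular, $\nu=1/2$ suffices in every dimension.*

*Proof.* Since $\Omega$ is bounded, we may assume $1/3\le\nu\le1/2$. The inequalities $(1-\sigma_2)e_k\le\|y_k\|\le C\ell_k^\nu$ give $e_k^3\le C\ell_k$. Hence $\sum e_k^4<\infty$ by (3.1). If $\inf\|g_k\|>0$, then $\ell_k\le C\hat e_k$ by (1.2). Thus $\|\hat y_k\|\le C\ell_k^\nu\le C\hat e_k^{\,\nu}$, and Lemma 3.1 gives a contradiction. □

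**Corollary 3.3.** *Let $t\in(0,1]$, and let $\{\phi_k\}$ be bounded and nonnegative, possibly zero. If $f$ is convex and $g$ is Lipschitz continuous on $\Omega$, then $\liminf\|g_k\|=0$ and $f_k\to\min f$.*

*Proof.* As above, $\sum e_k^4<\infty$. The points $x_{k+1}$ lie in the compact set $\{f\le f_1\}$, which is interior to the convex set $\Omega$. Choose a Lipschitz constant $L$ so large that $x=x_{k+1}-y_k/L\in\Omega$ for all $k$. Then

$$f_k+g_k^T(x-x_k)\le f(x)\le f_{k+1}+g_{k+1}^T(x-x_{k+1})+\tfrac L2\|x-x_{k+1}\|^2.$$

This gives $\|y_k\|^2\le2L(f_{k+1}-f_k-g_k^Ts_k)\le2Le_k\ell_k$. Hence $\|\hat y_k\|=O(\hat e_k^{1/2})$, and Lemma 3.1 applies. Convexity and the monotonicity of $f_k$ give the last assertion. □

For comparison, the case $t=0$ needs only Powell's argument.

**Proposition 3.4.** *If $t=0$ and $\phi_k$ is given by (1.2), then Assumption A alone implies $\liminf\|g_k\|=0$.*

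*Proof.* Suppose that $\inf\|g_k\|>0$. Here $b_k=1$ and $\omega_k=c_k^2$. By (2.4) and the inequality of the arithmetic and geometric means,

$$\prod_{k<N}\frac{c_k^2}{e_k^2}=\frac{\det B_N}{\det B_0}\prod_{k<N}T_k\le C^N.$$

So $c_k/e_k$ is bounded along a subsequence. But $c_k/e_k\ge(1-\sigma_2)(1+\phi_k\ell_k/e_k)/\|\hat y_k\|$. Along that subsequence, $\ell_k/e_k$ is therefore bounded and $\|\hat y_k\|$ is bounded away from zero. The first fact and (3.1) give $\ell_k\to0$ there. Uniform continuity of $g$ on $\Omega$ then contradicts the second fact. □

## §4. Counterexamples

Put $\varepsilon_d=(4/5)^d$ for $d=0,1,2,\dots$.

**Theorem 4.1.** *Fix $t\in(0,1]$, constants $0<\sigma_1<\sigma_2<1$ and a sequence $\delta_k\in[0,\bar\delta]$, and let $\phi_k=\delta_k\|g_k\|$. Suppose that either*

*(i) $n\ge3$ and $0<\nu<1/5$, or*

*(ii) $n\ge2D+3$ and $0<\nu<(1-\varepsilon_D)/(2-\varepsilon_D)$ for some integer $D\ge1$.*

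*Then there is $f\in C^1(R^n)$, with bounded level sets and with $g$ $\nu$-Hölder continuous on bounded sets, for which a run of the msBFGS method with $B_0=I$ converges to a point $x_*$ with $g(x_*)\ne0$. If all $\delta_k$ are zero, $f$ can be taken infinitely differentiable.*

Fix $\nu'>\nu$, with $\nu'=1/5$ in case (i) and $\nu'<(1-\varepsilon_D)/(2-\varepsilon_D)$ in case (ii). We shall prescribe the gradients so that $\|\hat y_k\|=O(e_k^{\nu'})$ and $e_k$ decreases very rapidly.

The run consists of cycles of bounded length. Each cycle has a large parameter $\Lambda$, comparable to the eigenvalue of $B_k$ in the approximate direction of the gradient. The cycle first creates a very small eigenvalue in a direction nearly orthogonal to the gradient. It then uses one step in that direction to increase $\Lambda$.

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $t,n,\nu,\nu',\bar\delta$. A quantity is called *small* if it is $\lesssim\Lambda^{-c}$ for a fixed $c>0$. For a vector $\xi$, we abbreviate $\xi\xi^T$ to $\xi^2$.

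### 4.1. Elementary steps

A *state* is a representation

$$R_k=\sum_{j=0}^{n-1}\beta_j\xi_j^2,\qquad g_k=\xi_0+h,\qquad h=-\tau\xi_i+q\xi_j,$$

where $i,j\ge1$ are distinct, $\tau>0$, $\beta_i=0$, and all other weights are positive. We call $i$ the *active* index and $\tau$ the *slope*. The state is *plain* if $q=0$. An index $l\ge1$ is *free* if $\beta_l\in[t/4,4]$.

The matrix with columns $\xi_0,\dots,\xi_{n-1}$ will stay within $1/2$ of a diagonal matrix with entries $\pm1$. We assume this for now and verify it in Section 4.3. The vector $u_k$ is orthogonal to every basis vector except $\xi_i$. Thus $\xi_i^Tu_k\in[1/2,2]$ and $e_k\asymp\tau$.

Each iteration is prescribed as follows. We first choose $\ell_k$ so that $\phi_k\ell_k/\tau$ is small, and replace $\xi_i$ by $\xi_i+\phi_k\ell_ku_k/\tau$. Since $\beta_i=0$, the formula for $R_k$ is unchanged, while $\xi_0+h$ now equals $\hat g_k$. This accounts exactly for the shift.

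Next we choose $\hat y_k=\kappa\tau X$, where $\kappa\ge1$ and $X$ is $\xi_i$ plus a combination of the other basis vectors. By (2.3),

$$g_{k+1}=\xi_0+h+\hat y_k,\qquad B_{k+1}=R_k+\bar\omega X^2,\qquad\bar\omega=\frac{\omega_k}{(\xi_i^Tu_k)^2}\in[t/4,4].$$

The number $\bar\omega$ does not depend on $\kappa$, so $\kappa$ may be chosen in terms of it. Also $g_{k+1}^Tu_k=(\kappa-1)\hat e_k\ge0$, so the second inequality in (2.1) holds.

Suppose that $X$ has no $\xi_0$ component. Put

$$F=\sum_{l\ge1}\beta_l\xi_l^2+\bar\omega X^2,\qquad h'=h+\hat y_k,\qquad w=h'^TF^{-1}h',\qquad\chi=\frac1{\beta_0w},$$

where $F$ is inverted on the span of $\xi_1,\dots,\xi_{n-1}$. Then $1/T_{k+1}=1/\beta_0+w$, and direct expansion gives

$$R_{k+1}=\frac{\beta_0}{1+\chi}(\xi_0-\chi h')^2+\Big(F-\frac{h'^2}w\Big),\qquad g_{k+1}=(\xi_0-\chi h')+(1+\chi)h'.\tag{4.1}$$

We shall always have

$$\beta_0\asymp\Lambda,\qquad w\gtrsim1/\Lambda,\qquad\|h'\|\text{ small}.\tag{4.2}$$

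Then (4.1) changes $\xi_0$ by a small vector, and it changes $\beta_0$ and $h'$ by factors $\asymp1$. So it remains only to compute $h'$, $w$ and $F-h'^2/w$. We use the identity

$$\bar\omega(\xi+r\xi')^2+\beta\xi'^2=(\beta+\bar\omega r^2)\Big(\xi'+\frac{\bar\omega r}{\beta+\bar\omega r^2}\,\xi\Big)^2+\frac{\bar\omega\beta}{\beta+\bar\omega r^2}\,\xi^2.\tag{4.3}$$

There are five kinds of steps. All except the switch start from a plain state. Afterwards we reverse the sign of the new active vector if necessary. Weights $\beta_l$ with $l\ge1$ that are not mentioned remain unchanged.

**Rescale to $\tau'$.** Take $X=\xi_i$ and $\kappa=1+\tau'/\tau$. Then $h'=\tau'\xi_i$, $w=\tau'^2/\bar\omega$ and $\|\hat y_k\|\asymp\tau+\tau'$. The new state is plain, with active index $i$ and slope $\asymp\tau'$.

**Switch to $l$ with slope $\tau'$.** Here $\tau'/\tau$ is small, $l\ne i$, and $l\ne j$ if $q\ne0$. Take $\hat y_k=-h+\tau'\xi_l$, so that $\kappa=1$ and $\|\hat y_k\|\asymp\tau+|q|$. After replacing $\xi_i$ by $\xi_i+(\tau'/\tau)\xi_l$, we have $X=\xi_i-\rho\xi_j$ with $\rho=q/\tau$.

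Now $h'=\tau'\xi_l$ and $w=\tau'^2/\beta_l$, and subtracting $h'^2/w$ deletes the term $\beta_l\xi_l^2$ from $F$. The new state is plain, with active index $l$ and slope $\asymp\tau'$. If $q=0$, the index $i$ becomes free. If $q\ne0$, (4.3) moves $\xi_j$ by $O(1/|\rho|)$ and gives the new weights

$$\beta_j'=\beta_j+\bar\omega\rho^2,\qquad\beta_i'=\bar\omega\beta_j/\beta_j'.\tag{4.4}$$

**Exchange with $j$.** Here $j$ is free and $1/r>0$ is small. Take $X=\xi_i+r\xi_j$ and $\kappa=1+\bar\omega r^2/\beta_j$. Then $h'=\kappa\tau r\xi_j'$, where $\xi_j'=\xi_j+\bar\omega r\xi_i/(\beta_j+\bar\omega r^2)$.

By (4.3), the new state is plain, with active index $j$, slope $\asymp\tau r^3$ and $\beta_i'\asymp r^{-2}$. Moreover, $w\asymp\tau^2r^4$ and $\|\hat y_k\|\asymp\tau r^3$.

**Tilt against $j$.** Take $X=\xi_i+r\xi_j$ and $\kappa=1+\theta$, where $\theta=r\sqrt{\bar\omega/\beta_j}$, and both $1/r>0$ and $1/\theta$ are small. Then

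$$h'=\theta\tau X+r\tau\xi_j,\qquad w=2r^2\tau^2/\beta_j.$$

With $\bar r=r(1-1/\theta)$ and $\xi_j'=\xi_j+\xi_i/\bar r$, we have

$$\bar\omega X^2+\beta_j\xi_j^2-\frac{h'^2}w=\frac{\bar\omega\bar r^2}2\,\xi_j'^2,\qquad h'=-\frac{2\theta}{\theta-1}\tau\xi_i+(1+\theta)r\tau\,\xi_j'.$$

Thus $i$ stays active with slope $\asymp\tau$. The new state has $\beta_j'\asymp r^2$ and $q\asymp\|\hat y_k\|\asymp r\theta\tau$.

**Amplify.** This is the only step in which $X$ has a $\xi_0$ component. Put $z=\tau^{\nu'}$ and take $\hat y_k=\tau\xi_i+z\xi_0$, so that $X=\xi_i+(z/\tau)\xi_0$ and $\kappa=1$. Then $g_{k+1}=(1+z)\xi_0$. Hence $R_{k+1}$ is obtained by deleting $\beta_0\xi_0^2$ from $B_{k+1}$. With $\tau_+=(1+z)\tau/z$ and $\xi_0'=(1+z)\xi_0+\tau_+\xi_i$, we get

$$R_{k+1}=\bar\omega\tau_+^{-2}\xi_0'^2+\sum_{l\ge1}\beta_l\xi_l^2,\qquad g_{k+1}=\xi_0'-\tau_+\xi_i.\tag{4.5}$$

### 4.2. One cycle

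A plain state is *standard of scale $\Lambda$* if $\tau=\Lambda^{-1/2}$, $\beta_0/\Lambda\in[t/4,4]$, and every inactive index $l\ge1$ is free.

**Lemma 4.2.** *There is $c>0$ with the following property. For all sufficiently large $\Lambda$, a bounded number of steps leads from a standard state of scale $\Lambda$ to one of scale at least $\Lambda^{1+c}$. In each step, $e_k$ is small, $\|\hat y_k\|\lesssim e_k^{\nu'}$, and the basis vectors change by small amounts, apart from signs.*

*Proof.* The number of steps will be bounded independently of $\Lambda$. Therefore (4.1) preserves $\beta_0\asymp\Lambda$ as long as $w\gtrsim1/\Lambda$. Smallness of $h'$ will follow from that of $h$ and $\hat y_k$. If we amplify at slope $\tau$ when all inactive indices $l\ge1$ are free, (4.5) is a standard state of scale

$$\tau_+^{-2}\asymp\tau^{-2(1-\nu')}.\tag{4.6}$$

*Case (i).* Let $i$ be active, and exchange with a free index $j$ using $r=\Lambda^{2/15}$. Then $w\gtrsim1/\Lambda$ and $\|\hat y_k\|\asymp\Lambda^{-1/10}=\tau^{1/5}$. The new slope is $\asymp\Lambda^{-1/10}$, and $\beta_i\asymp\Lambda^{-4/15}$.

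Switch back to $i$ with slope $\Lambda^{-19/30}$. This step has $w\asymp1/\Lambda$, and it frees $j$. Now amplify. By (4.6), the new scale is $\asymp\Lambda^{76/75}$.

*Case (ii).* Put $\zeta=\varepsilon_D/10$. A *rest state* is a plain state with slope $\asymp\Lambda^{-\zeta}$.

From any plain state with $\Lambda^{-1}\lesssim\tau\lesssim\Lambda^{-\zeta}$, we reach a rest state by rescaling $\lceil\log_2(1/\zeta)\rceil$ times with $\tau'=\min\{\sqrt\tau,\Lambda^{-\zeta}\}$. These steps have $w\gtrsim1/\Lambda$ and $\|\hat y_k\|\lesssim\sqrt\tau$. We call this *returning to rest*.

An index $l$ has *level $d$* if $\beta_l\asymp\Lambda^{\varepsilon_d-1}$. Free indices have level $0$. Put $\tau_d=\Lambda^{\varepsilon_d/2-1}$, so that $\tau_d^2/\beta_l\asymp1/\Lambda$ at level $d$.

Suppose that a rest state has three inactive indices $i,j,l$ of level $d<D$. We perform the following operations.

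1. Switch to $i$ with slope $\Lambda^\zeta\tau_d$. The ratio of the slopes is $\lesssim\Lambda^{-3/10}$, and the previously active index becomes free.

2. Tilt against $j$ with $r=\Lambda^{\varepsilon_d/10}$. Then $\theta\asymp\Lambda^{(1-\varepsilon_{d+1})/2}$ and $w\gtrsim1/\Lambda$. The resulting ratio $\rho=q/\tau$ satisfies
$$\rho\asymp r\theta\asymp\Lambda^{1/2-3\varepsilon_d/10},\qquad\rho^2\tau\asymp\Lambda^{\zeta-\varepsilon_d/10}\le1.$$
Hence $\|\hat y_k\|\asymp\rho\tau\lesssim\sqrt\tau$.

3. Switch to $l$ with slope $\tau_d$. The ratio of the slopes is $\asymp\Lambda^{-\zeta}$, and again $\|\hat y_k\|\lesssim\sqrt\tau$. By (4.4),
$$\beta_j\asymp\rho^2\asymp\Lambda^{1-3\varepsilon_d/5},\qquad\beta_i\asymp r^2/\rho^2\asymp\Lambda^{\varepsilon_{d+1}-1}.$$

4. Return to rest, and switch to $j$ with slope $\Lambda^{-3\varepsilon_d/10}$. The ratio of the slopes is $\lesssim\Lambda^{-2\zeta}$, and $w\asymp1/\Lambda$. This frees $l$. Return to rest again.

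Every step satisfies (4.2) and $\|\hat y_k\|\lesssim\sqrt\tau$. Three indices of level $d$ have been replaced by one index of level $d+1$ and two free indices.

We claim that, for $d\le D$, a rest state with $2d+1$ free indices can be turned into a rest state in which these are replaced by one index of level $d$ and $2d$ free indices. Only these indices and the active one are used. For $d=0$ there is nothing to do. Given $2d+3$ free indices, apply the claim for $d$ three times, setting aside one index of level $d$ each time. Operations 1–4 then give the claim for $d+1$.

A standard state has $n-2\ge2D+1$ free indices. We return to rest, create an index of level $D$, switch to it with slope $\tau_D$, and amplify. By (4.6), the new scale is $\asymp\Lambda^{(2-\varepsilon_D)(1-\nu')}$. The exponent exceeds $1$ by the choice of $\nu'$. □

### 4.3. Construction of the function

*Proof of Theorem 4.1.* Let $\xi_0,\dots,\xi_{n-1}$ be the standard basis. Take $x_0=0$, $B_0=I$ and $g_0=-\tau\xi_1$, where $\tau=\Lambda_0^{-1/2}$ and $\Lambda_0$ is large. Then $u_0=\xi_1$ and $R_0=\sum_{j\ne1}\xi_j^2$.

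After the correction of $\xi_1$ for the shift, choose $\hat y_0=\tau\xi_1+\xi_0$. This gives $g_1=\xi_0$ and $g_1^Tu_0=0$. The calculation leading to (4.5), with $\xi_0'=\xi_0+\tau\xi_1$, shows that the new state is standard of scale $\Lambda_0$.

We now apply Lemma 4.2 repeatedly. The successive scales satisfy $\log\Lambda_j\ge(1+c)^j\log\Lambda_0$. At iteration $k$, let $\ell_k$ be an integer power of $4$ that has not been used before and satisfies

$$e_k^{\nu'/\nu}\le\ell_k\le e_k^{(1+\nu'/\nu)/2}.\tag{4.7}$$

In cycle $j$, the number of powers of $4$ in this interval is $\gtrsim\log\Lambda_j$, whereas $k\lesssim j+1$. So the choice is possible if $\Lambda_0$ is large. The upper bound in (4.7) makes $\phi_k\ell_k/\tau$ small, as required.

Apart from signs, the total movement of the basis vectors is $\lesssim\sum_j\Lambda_j^{-c'}$ for some $c'>0$. For large $\Lambda_0$, induction on $k$ therefore justifies the assumption on the basis made in Section 4.1. It also shows that $1/4\le\|g_k\|\le2$ for $k\ge1$.

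The lower bound in (4.7) gives

$$\|y_k\|\le\|\hat y_k\|+\phi_k\ell_k\le C\ell_k^\nu$$

for all $k$, after enlarging $C$ to cover $k=0$. Define

$$x_{k+1}=x_k+\ell_ku_k,\qquad f_0=0,\qquad f_{k+1}=f_k+g_k^Ts_k.$$

Both inequalities in (2.1) hold. Since the $\ell_k$ are distinct powers of $4$ and less than $1$, the sequences $x_k$, $f_k$, $g_k$ converge to limits $x_*$, $f_*$, $g_*$, with $g_*\ne0$.

For $i<j$, let $\ell=\max_{i\le k<j}\ell_k$. Summing geometric series, we find

$$\|x_j-x_i\|\ge\tfrac23\ell,\qquad\|g_j-g_i\|\le C\ell^\nu,$$

$$|f_j-f_i-g_i^T(x_j-x_i)|=\Big|\sum_{k=i}^{j-1}(g_k-g_i)^Ts_k\Big|\le C\ell^{1+\nu}.$$

The last estimate also holds with $i$ and $j$ interchanged on its left side. Thus the data satisfy

$$\|g(x)-g(x')\|\le C\|x-x'\|^\nu,\qquad|f(x)-f(x')-g(x')^T(x-x')|\le C\|x-x'\|^{1+\nu}$$

on the compact set $\{x_k\}\cup\{x_*\}$, where the inequalities at $x_*$ follow by taking limits.

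Whitney's extension theorem [13, Chapter VI, Theorem 4] states that such data are the values and gradients of a $C^1$ function on $R^n$ with a $\nu$-Hölder gradient. Using a smooth cutoff, we change this function to $\|x\|^2$ outside a large ball. The resulting $f$ has bounded level sets, and the constructed sequence is a run of the method on $f$.

Finally, suppose that all $\delta_k$ vanish. The gradients and directions then do not depend on the $\ell_k$, so we may take $\ell_k=4^{-k}$ instead. Put $r_k=f_k-f_*-g_*^T(x_k-x_*)$. Because $\log\Lambda_j$ grows exponentially and the cycles have bounded length, both $r_k$ and $g_k-g_*$ are $O(\ell_k^N)$ for every $N$.

Let $\psi$ be a smooth function that equals $1$ near the origin and is supported in the unit ball. The terms of the series in

$$f_*+g_*^T(x-x_*)+\sum_k\psi\Big(\frac{10(x-x_k)}{\ell_k}\Big)\big(r_k+(g_k-g_*)^T(x-x_k)\big)$$

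have disjoint supports, and the series converges uniformly with all its derivatives. This function interpolates the data, and the same cutoff completes the proof. □

**Remark 4.3.** Multiplying $f$ by a positive constant does not change the admissible runs, by (1.2) and (2.3). We can therefore keep $\|g_k\|_\infty$ above any given threshold. So the examples also apply to the hybrid rule (4.6) of [14], which agrees with (1.3) above such a threshold.

**Remark 4.4.** The examples use steps with a large positive value of $g_{k+1}^Ts_k/|g_k^Ts_k|$, which (2.1) permits. If the strong Wolfe condition $|g_{k+1}^Ts_k|\le\sigma_2|g_k^Ts_k|$ is imposed, then $a_k$ is bounded and (3.9) contradicts (3.6). Steps 1 and 2 of Lemma 3.1 remain valid with $\eta=1/64$. Under that stronger line search, Theorem 3.2 therefore holds for $\nu>63/128$ in all dimensions.

## §5. Conclusion

For the method of Sugasawa and Yabe with (1.2), (1.3) and $t>0$, the Lipschitz assumption in the global convergence theorem can be weakened to Hölder continuity with exponent $1/2$. No smaller exponent works in all dimensions. This limit is caused by the second quotient in (1.3), however small its weight, since continuity suffices at $t=0$.

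In dimension $n\ge5$, the critical exponent lies between $1/2-O((4/5)^{n/2})$ and $\nu_n<1/2$. We have not determined its exact value for fixed $n$, or the threshold under the strong Wolfe conditions. Our examples choose among the step sizes allowed by (2.1), and they make no claim about a particular line search routine.
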